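\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tS}{\tilde{\Sigma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{A Short Proof of Density Evolution\\ for Joint Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse signals with a common support can be estimated together by relaxed belief propagation, which passes only means and covariances. Kim, Chang, Jung, Baron and Ye showed that in the large system limit these messages obey a density evolution whose covariances do not depend on the edge. We give a short, self-contained proof of their theorem. When each error is paired with its covariance message, the factor and variable updates become the same weighted sum, up to an involution. A sign symmetry centers every summand exactly, so one Taylor expansion yields all four limits in the theorem. The proof covers correlated snapshots and noiseless measurements, and needs no bound on the degrees. We also recover the accompanying condition for exact recovery.
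\end{abstract}

\section{Introduction}

Compressed sensing \cite{CRT,Donoho} reconstructs a sparse vector from fewer linear measurements than it has entries. In the multiple measurement vector (MMV) problem, one matrix measures several vectors with a common support, and this shared structure lowers the number of measurements needed \cite{DCS}.

For sparse matrices, belief propagation (BP) was analyzed by Montanari and Tse \cite{MT} and by Guo and Wang \cite{GW}. Rangan \cite{Rangan} treated its Gaussian approximation, relaxed BP, for scalar signals, deterministic matrices and general output channels. Kim et al.\ \cite{Kim} carried this analysis over to the MMV problem. Their main theorem \cite[Theorem~1]{Kim} gives the limits of the four kinds of messages, and their edge independent algorithms and recovery condition rest on it. Its proof, the closest to ours, follows the four messages separately and imports a modified law of large numbers and a modified central limit theorem from \cite{Rangan}.

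The later work known to us concerns other settings. State evolution for approximate message passing (AMP) \cite{BM,JM} and the MMV analyses \cite{ZBK,Hannak} use dense random matrices. Large degree limits on trees have also been obtained for binary signals with random spreading \cite{TTK}, and for max-cut algorithms whose messages are centered by construction \cite{EMS}.

This paper proves the theorem of Kim et al.\ from one elementary lemma on sums. We keep the standard induction on a tree. Two further ingredients are classical: the passage between the covariance and precision forms of a Gaussian message \cite{Loeliger}, and the use of sign symmetry in density evolution \cite{RU}. Our contribution is to apply them to the pair formed by an error and its covariance message. One argument then serves for means and covariances, for both types of node, and for all iterations including the first. The only limit theorems we quote are L\'evy's continuity theorem, the continuous mapping theorem, and the convergence of expectations under uniform integrability.

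\section{Signal and Measurement Model}

{\bf Signal model}:\
There are $J$ snapshots of length $N$. We write the rows of the $N\times J$ signal matrix as column vectors $x_1,\dots,x_N\in\R^J$.
\begin{itemize}
\item[(S1)] The $x_q$ are independent copies of a random vector $X$.
\item[(S2)] With probability $\epsilon\in(0,1]$, $X$ is drawn from $\Nor(0,\Lambda)$, where $\Lambda\succ0$. Otherwise $X=0$.
\end{itemize}

{\bf Measurement model}:\
For a deterministic $\Phi\in\R^{M\times N}$ we observe
\[
y_l=\sum_q\Phi_{lq}x_q+w_l,\qquad l=1,\dots,M.
\]
The $w_l\sim\Nor(0,\sigma^2I)$ are independent of each other and of the signal, and $\sigma=0$ is allowed. The factor graph joins factor node $l$ to variable node $q$ when $\Phi_{lq}\ne0$.

Fix $J,\epsilon,\Lambda,\sigma$, a ratio $\delta>0$ and a number of iterations $L$. Limits are taken along any sequence of systems, each with a marked edge $(m,n)$, such that:
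\begin{itemize}
\item[(M1)] The nodes within $2L$ hops of $n$ induce a tree.
\item[(M2)] $\max_{l,q}|\Phi_{lq}|\to0$.
\item[(M3)] For every choice, in each system, of a factor node $l$ and a variable node $q$ within $2L-1$ hops of $n$,
\[
\sum_{q'}\Phi_{lq'}^2\to\frac1\delta,\qquad \sum_{l'}\Phi_{l'q}^2\to1 .
\]
\end{itemize}
Choosing the worst nodes shows that (M3) holds uniformly. We discard finitely many systems when necessary.

These conditions are weaker than those of \cite{Kim}, which ask for entries $O(1/\sqrt d)$, degrees $O(d)$ and vanishing sums of cubes, as $N\to\infty$ and then $d\to\infty$. That iterated limit is covered. Indeed, if a conclusion failed in the sense of $\lim_d\limsup_N$, we could choose $d\to\infty$ and $N=N(d)$ so large that (M1)--(M3) hold and the failure persists.

\section{Relaxed BP}

\subsection{Update Rules}

For $\Sigma\succ0$, let $\eta(\theta;\Sigma)$ and $V(\theta;\Sigma)$ be the mean and covariance of $X$ given $X+Z=\theta$, where $Z\sim\Nor(0,\Sigma)$ is independent of $X$. Appendix~A gives their formulas. Relaxed BP starts from $\mu_{q\to l}(1)=0$ and $\Gamma_{q\to l}(1)=\epsilon\Lambda$. In iteration $k$ it computes
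\begin{align*}
z_{l\to q}&=y_l-\sum_{p\ne q}\Phi_{lp}\,\mu_{p\to l},\\
\Sigma_{l\to q}&=\sigma^2I+\sum_{p\ne q}\Phi_{lp}^2\,\Gamma_{p\to l},\\
\tS_{q\to l}&=\Big[\sum_{h\ne l}\Phi_{hq}^2\,\Sigma_{h\to q}^{-1}\Big]^{-1},\\
\theta_{q\to l}&=\tS_{q\to l}\sum_{h\ne l}\Phi_{hq}\,\Sigma_{h\to q}^{-1}\,z_{h\to q},
\end{align*}
where all messages have argument $k$ and the sums run over neighbors. It then sets
\begin{align*}
\mu_{q\to l}(k+1)&=\eta\big(\theta_{q\to l}(k);\tS_{q\to l}(k)\big),\\
\Gamma_{q\to l}(k+1)&=V\big(\theta_{q\to l}(k);\tS_{q\to l}(k)\big).
\end{align*}

\subsection{Edge Independence}

Density evolution is the recursion with $\Gamma(1)=\epsilon\Lambda$ and
\begin{equation}\label{eq:de}
\begin{aligned}
\Sigma(k)&=\sigma^2I+\delta^{-1}\Gamma(k),\\
\Gamma(k+1)&=\E\,V\big(X+Z(k);\Sigma(k)\big),
\end{aligned}
\end{equation}
where $Z(k)\sim\Nor(0,\Sigma(k))$ is independent of $X$. These matrices are positive definite by Lemma~\ref{lem:den} in Appendix~A. We write $\Rightarrow$ for convergence in law.

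\begin{theorem}[Kim et al.\ \cite{Kim}]\label{thm:main}
Assume (S1), (S2) and (M1)--(M3). For $1\le k\le L$,
\[
\theta_{n\to m}(k)\Rightarrow X+Z(k),\qquad z_{m\to n}(k)\Rightarrow Z(k),
\]
and, in probability,
\[
\Sigma_{m\to n}(k)\to\Sigma(k),\qquad \tS_{n\to m}(k)\to\Sigma(k).
\]
Moreover, the mean square error matrix of $\mu_{n\to m}(k+1)$ as an estimate of $x_n$ tends to $\Gamma(k+1)$.
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

The statement printed in \cite{Kim} has index $k-1$ on the right of the first two limits, and has $\Gamma$ in place of $\Sigma$ inside $V$. We have corrected these misprints. In that paper $\Sigma(0)$ is undefined, and the proof itself obtains $\Sigma(1)$ for $z(1)$ and uses $\Sigma$ inside $V$.

It is worth seeing which steps disappear. A node with $d$ weights of size $1/\sqrt d$ can amplify a bias by $\sqrt d$. For this reason the central limit theorem used in \cite{Kim} requires the means to converge at rate $o(1/\sqrt d)$. For the same reason, replacing the random matrices $\Sigma_{h\to q}^{-1}$ by their limit inside $\theta_{q\to l}$ requires an error estimate. Neither point follows from convergence in law, and neither is checked in \cite{Kim}. Our proof needs neither estimate. The random matrices stay inside the summands, and each summand has mean exactly zero.

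\section{Case Study: Uncorrelated Snapshots}

Let $\Lambda=I$. Appendix~C shows that $\Sigma(k)=c(k)I$, where $c(1)=\sigma^2+\epsilon/\delta$ and
\begin{gather}
c(k+1)=\sigma^2+\frac{\epsilon+\alpha_J(c(k))}{\delta}\,\frac{c(k)}{1+c(k)},\label{eq:scalar}\\
0\le\alpha_J(c)\le\tfrac12\big(1-(1+2c)^{-2}\big)^{J/4}.\label{eq:alpha}
\end{gather}
Thus $\alpha_J(c)\to0$ as $J\to\infty$. The recursion studied in \cite{Kim} is \eqref{eq:scalar} with $\alpha_J$ replaced by $0$. Part (a) below is \cite[Theorem~3]{Kim}, and the same substitution gives part (b).

\begin{theorem}\label{thm:rate}
Let $\Lambda=I$ and $\sigma=0$.
\begin{itemize}
\item[(a)] With $\alpha_J$ replaced by $0$, we have $c(k)\to0$ from every $c(1)>0$ if and only if $\delta\ge\epsilon$.
\item[(b)] For finite $J$ and $c(1)=\epsilon/\delta$, we have $c(k)\to0$ if $\delta\ge\epsilon+\frac12(8/9)^{J/4}$, and $\inf_kc(k)>0$ if $\delta<\epsilon$.
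\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

By Theorem~\ref{thm:main}, $c(k)\to0$ means that the mean square error vanishes when the large system limit is followed by $k\to\infty$. The threshold $\epsilon$ also appears in \cite{DJM}, for AMP with James--Stein shrinkage on long blocks.

\section{Conclusion}

We derived density evolution for joint sparse recovery from one lemma on sums of symmetric pairs, applied twice per iteration. The matrix enters only through the tree structure, the smallness of its entries, and their sums of squares. The argument uses the symmetry of the Bernoulli--Gaussian prior, so it does not address the general priors and channels of \cite{Rangan}. We have not revisited the derivation of the AMP update rules in \cite{Kim}.

\section*{Appendix A}

We first compute the posterior, as in \cite[Lemma~1]{Kim}. Put
\begin{gather*}
\Xi=(\Lambda^{-1}+\Sigma^{-1})^{-1},\qquad \phi=\Xi\Sigma^{-1}\theta,\\
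b=\phi^T\Xi^{-1}\phi,\qquad
\kappa=\frac{1-\epsilon}{\epsilon}\sqrt{\frac{\det\Lambda}{\det\Xi}} .
\end{gather*}
Multiply the prior by $\exp(x^T\Sigma^{-1}\theta-\frac12x^T\Sigma^{-1}x)$ and complete the square. The posterior is $\Nor(\phi,\Xi)$ with probability $t=(1+\kappa e^{-b/2})^{-1}$, and is the point $0$ otherwise. Hence
\begin{equation}\label{eq:post}
\eta=t\phi,\qquad V=t\,\Xi+t(1-t)\phi\phi^T .
\end{equation}

\begin{lemma}\label{lem:den}
The functions $\eta$ and $V$ are continuous in $(\theta,\Sigma)$, with $\eta$ odd and $V$ even in $\theta$. Furthermore,
\[
|\eta|\le\|\Xi\Sigma^{-1}\|\,|\theta|,\qquad
\frac{\Xi}{1+\kappa}\preceq V\preceq(1+\kappa)\,\Xi .
\]
\end{lemma}
\begin{proof}
Since $(1+\kappa)^{-1}\le t\le1$, everything but the upper bound on $V$ can be read off \eqref{eq:post}. Cauchy--Schwarz gives $\phi\phi^T\preceq b\,\Xi$, and $(1-t)b\le\kappa be^{-b/2}\le\kappa$.
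\end{proof}

\section*{Appendix B}

A \emph{pair} $(\xi,A)$ consists of a random vector in $\R^J$ and a random symmetric $J\times J$ matrix. For a constant $S\succ0$, let $\G(S)$ be the law of $(Z,S)$ with $Z\sim\Nor(0,S)$.

A \emph{family} consists of finitely many pairs in each system. It converges in law to a limit if every selection of one pair per system does. It is \emph{regular} if, for one constant $K$, all its pairs satisfy
\begin{gather*}
(\xi,A)\overset{d}{=}(-\xi,A),\qquad \E|\xi|^4\le K,\\
K^{-1}I\preceq A\preceq KI\quad\text{almost surely}.
\end{gather*}
It has \emph{level} $S$ if $\E\xi\xi^T\to S$ and $\E A\to S$ for every selection, or equivalently uniformly. When a regular family converges in law, these two expectations converge to those of the limit, by uniform integrability. In particular, a regular family with limit $\G(S)$ has level $S$.

\begin{lemma}\label{lem:sum}
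Let $(\xi_j,A_j)$ be a regular family of independent pairs with level $S$. Let the deterministic weights $a_j$ satisfy $\max_j|a_j|\to0$ and $\sum_ja_j^2\to\rho>0$. Then
\[
\sum_j(a_j\xi_j,\ a_j^2A_j)\Rightarrow\G(\rho S).
\]
Once $\rho/2\le\sum_ja_j^2\le2\rho$, the sum is regular, with a constant depending only on $K$ and $\rho$.
\end{lemma}
\begin{proof}
The sum inherits the symmetry and the two-sided matrix bounds. The $\xi_j$ are independent and centered, so $\E|\sum_ja_j\xi_j|^4\le3K(\sum_ja_j^2)^2$. This proves regularity.

Fix a vector $u$ and a symmetric matrix $U$, and put $\lambda=\im\tr(US)-\frac12u^TSu$. By symmetry and Taylor's formula, the $j$th summand has characteristic function
\begin{align*}
&\E\big[\cos(a_ju^T\xi_j)\,e^{\im a_j^2\tr(UA_j)}\big]\\
&\quad=1+a_j^2\,\E\big[\im\tr(UA_j)-\tfrac12(u^T\xi_j)^2\big]+O(a_j^4)\\
&\quad=\exp\big(a_j^2(\lambda+o(1))\big),
\end{align*}
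uniformly in $j$. The product over $j$ tends to $e^{\rho\lambda}$, which is the characteristic function of $\G(\rho S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Root the tree of (M1) at $n$. We need only the messages from each node to its parent, and from $n$ to $m$, so we omit the destination. Let $C(v)$ be the set of neighbors of $v$ other than its destination. For a variable node $q$, and a factor node $l$ with parent $p$, define the errors
\[
e_q=x_q-\mu_q,\qquad r_l=z_l-\Phi_{lp}x_p,\qquad s_q=\theta_q-x_q .
\]
Write
\[
a\circ(\xi,A)=(a\xi,a^2A),\qquad \iota(\xi,A)=(A^{-1}\xi,A^{-1}).
\]
On pairs with $A\succ0$, the map $\iota$ is a continuous involution. It preserves regularity and takes $\G(S)$ to $\G(S^{-1})$. In this notation, iteration $k$ is exactly
\begin{align}
(r_l,\Sigma_l)&=(w_l,\sigma^2I)+\sum_{q\in C(l)}\Phi_{lq}\circ(e_q,\Gamma_q),\label{eq:fac}\\
\iota(s_q,\tS_q)&=\sum_{l\in C(q)}\Phi_{lq}\circ\iota(r_l,\Sigma_l),\label{eq:var}
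\end{align}
followed by
\begin{equation}\label{eq:next}
\begin{aligned}
e_q(k+1)&=x_q-\eta(x_q+s_q;\tS_q),\\
\Gamma_q(k+1)&=V(x_q+s_q;\tS_q).
\end{aligned}
\end{equation}
To obtain \eqref{eq:var}, substitute $z_l=\Phi_{lq}x_q+r_l$ in $\theta_q$. The coefficient of $x_q$ is $\tS_q\tS_q^{-1}=I$.

By these recursions, a pair at node $v$ depends only on the signals and noises in the subtree rooted at $v$, and $(s_q,\tS_q)$ does not involve $x_q$. Hence the terms on the right of \eqref{eq:fac} are independent, as are those of \eqref{eq:var}, and $x_q$ is independent of $(s_q,\tS_q)$.

We prove by induction on $k\le L+1$ that
\begin{quote}
the pairs $(e_q(k),\Gamma_q(k))$, for $q$ of depth at most $2(L-k)+2$, are regular with level $\Gamma(k)$.
\end{quote}
For $k=1$ they are $(x_q,\epsilon\Lambda)$, and the claim is immediate. Assume it for some $k\le L$. By (M2), omitting one neighbor does not change the limits in (M3).

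Apply Lemma~\ref{lem:sum} to \eqref{eq:fac} with $\rho=1/\delta$, and add the independent noise. The pairs $(r_l,\Sigma_l)$ of depth at most $2(L-k)+1$ are regular, and
\begin{equation}\label{eq:lim1}
(r_l,\Sigma_l)\Rightarrow\G(\Sigma(k)).
\end{equation}
Their images under $\iota$ are therefore regular with level $\Sigma(k)^{-1}$. Apply Lemma~\ref{lem:sum} to \eqref{eq:var} with $\rho=1$, and then apply $\iota$. The pairs $(s_q,\tS_q)$ of depth at most $2(L-k)$ are regular, and
\begin{equation}\label{eq:lim2}
(s_q,\tS_q)\Rightarrow\G(\Sigma(k)).
\end{equation}
Regularity also shows that all inverses taken here exist.

The law of $(x_q,s_q,\tS_q)$ is unchanged when $x_q$ and $s_q$ are both negated, and $\tS_q$ stays in a fixed compact set of positive definite matrices. So Lemma~\ref{lem:den} shows that the pairs \eqref{eq:next} are regular. By \eqref{eq:lim2}, independence and continuity, they converge in law to $(X-\eta,V)$, with $\eta$ and $V$ evaluated at $(X+Z(k);\Sigma(k))$. These are a conditional mean and covariance, so
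\[
\E(X-\eta)(X-\eta)^T=\E V=\Gamma(k+1).
\]
The new pairs thus have level $\Gamma(k+1)$. This closes the induction and proves the assertion about the mean square error.

Finally, take $l=m$ in \eqref{eq:lim1} and $q=n$ in \eqref{eq:lim2}. Since $\theta_n=x_n+s_n$ with independent terms, and $z_m=r_m+\Phi_{mn}x_n$ with $\Phi_{mn}\to0$, the four limits follow.
\end{proof}

\section*{Appendix C}

We first derive \eqref{eq:scalar} and \eqref{eq:alpha}. Let $\Lambda=I$ and $\Sigma=cI$. Then $\theta=X+Z$ has density $f=(1-\epsilon)f_0+\epsilon f_1$, where $f_0$ and $f_1$ are the densities of $\Nor(0,cI)$ and $\Nor(0,(1+c)I)$. Since $t=\epsilon f_1/f$, we have $\E t=\epsilon$. By \eqref{eq:post} and rotation invariance,
\[
\E V=\frac{(\epsilon+\alpha_J(c))\,c}{1+c}\,I,\qquad
\alpha_J(c)=\frac{\E[t(1-t)|\theta|^2]}{Jc(1+c)} .
\]
With \eqref{eq:de}, this gives \eqref{eq:scalar}. The usual Bhattacharyya estimate reads
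\[
t(1-t)f\le\tfrac12\sqrt{t(1-t)}\,f\le\tfrac14\sqrt{f_0f_1}.
\]
Here $\sqrt{f_0f_1}$ is $\beta^{J/4}$ times the density of $\Nor(0,vI)$, where
\[
\beta=1-\frac{1}{(1+2c)^2},\qquad v=\frac{2c(1+c)}{1+2c}.
\]
Hence $\alpha_J(c)\le\beta^{J/4}v/(4c(1+c))\le\frac12\beta^{J/4}$, which is \eqref{eq:alpha}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In terms of $u_k=1/c(k)$, the recursion is
\[
u_{k+1}=\frac{\delta}{\epsilon+\alpha_J(c(k))}\,(u_k+1).
\]
If $\delta<\epsilon$, the fraction is at most $\delta/\epsilon<1$, so $u_k$ is bounded. This proves both negative assertions. If the fraction is at least $1$ at every step, then $u_{k+1}\ge u_k+1$ and $c(k)\to0$. In (a) this holds when $\delta\ge\epsilon$. Under the sufficient condition in (b) it holds by induction: $c(1)\le1$, and $c(k)\le1$ gives $\alpha_J(c(k))\le\frac12(8/9)^{J/4}$, so the fraction is at least $1$ and $c(k+1)\le c(k)$.
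\end{proof}

\end{document}
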